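\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\setlist[enumerate]{label={\rm(\alph*)}}

\title{Limits of data-driven production trade-offs\\ for the max Russell graph measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hori and Sekitani proved that the max Russell graph measure is strongly monotonic on a fixed technology whose weakly and strongly efficient frontiers coincide. In their application, they obtain such a technology from production trade-offs computed from the data. We determine how much monotonicity survives when the trade-offs are recomputed after the data change. With three or more variables, we construct an example in which a unit improves every input and output and its rescaled score falls from one to nearly zero, whichever differences of observed units are used to make the frontiers coincide. We then consider all continuous, unit-invariant procedures that are defined on all positive data sets and choose both variable-returns trade-offs and scores indicating efficiency. Such a procedure can reward own improvement in every dimension. It can prevent inefficient units from reversing the ranking of others if and only if there is one input. It can prevent the entry of competitors from making an inefficient unit efficient if and only if there is one input and one output. For the last property we also find the sharp bound on data of bounded spread. In the Paris 2024 model of Hori and Sekitani, one more medal of any color lowers Georgia's score.
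\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} DEA, Russell graph measure, production trade-offs, monotonicity, rank reversal}

\section{Introduction}

Data envelopment analysis (DEA)~\cite{BCC,CCR} uses the observed decision making units (DMUs) twice: first to build a production possibility set (PPS), and then as the objects to be scored against it. The axiomatic theory of efficiency measures concerns the second step. Two of its main axioms are indication, which requires that exactly the efficient vectors score one, and strong monotonicity, which requires that every improvement within a given PPS raise the score. Russell and Schworm~\cite{RS} showed that indication conflicts with continuity on general technologies. Levkoff et al.~\cite{LRS} showed that the Russell graph measure (RGM)~\cite{FGL} loses indication and monotonicity when some outputs are zero.

Hori and Sekitani~\cite{HS} resolved this boundary problem with the max RGM, building on closest-target measures for extended facets~\cite{AP,SZ}. Their measure satisfies both axioms, admits zeros, and is computed by linear programming (LP). It needs a \emph{frontier assumption}: the variable-returns PPS must be enlarged by production trade-offs~\cite{Pod} until its weakly and strongly efficient frontiers coincide. In their study of the Paris 2024 Olympic Games, they achieve this by using differences of observed DMUs, including inefficient ones, as trade-off directions.

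The PPS then moves with the data, and monotonicity on a fixed PPS no longer tells a DMU what will happen if it improves. This study asks how far the guarantee of~\cite{HS} can be extended from the PPS to the data. We consider three properties, all of which the max RGM has when the trade-offs are fixed:
\begin{itemize}
\item own monotonicity, (OM): a DMU that improves gets a higher score or the score one;
\item no reversal, (NR): changes in DMUs that remain inefficient do not reverse the order of two other DMUs;
\item entry monotonicity, (EM): an inefficient DMU stays inefficient when competitors are added.
\end{itemize}

We first show that, with three or more variables, no way of selecting differences of DMUs that achieves the frontier assumption can guarantee (OM). This holds for every efficiency measure satisfying indication (Theorem~\ref{thm:diff}). The failure of (OM) also occurs in the Olympic data of~\cite{HS} (Theorem~\ref{thm:georgia}).

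We then allow the trade-offs and the scores to depend on the data in any way, subject to indication, unit invariance, continuity of the scores, and the existence of an efficient DMU. Table~\ref{tab:main} gives the complete answer for $m$ inputs and $s$ outputs. Every possibility in its first row is attained by the max RGM under the frontier assumption. The impossibilities assume neither that measure nor that assumption. They concern procedures defined on all data sets of the stated class, and they do not apply to trade-offs supplied from outside the data.

\begin{table}[ht]
\centering
\caption{Dimensions in which a continuous, unit-invariant procedure can have each property}\label{tab:main}
\smallskip
\begin{tabular}{llccc}\hline\hline
PPS & Data & (OM) & (NR) & (EM)\\\hline
Variable returns with trade-offs & positive, or zeros allowed & all & $m=1$ & $m=s=1$\\
Any convex set & zeros allowed & all & $m=1$ & $m=s=1$\\
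Any convex set & positive & all & all & $s=1$\\\hline\hline
\end{tabular}
\end{table}

For (EM) under variable returns we also prove a sharp quantitative version (Theorem~\ref{thm:sharp}). Suppose that each variable ranges over a factor of at most $L$. Then, for any two inputs or any two outputs, there must be a two-DMU comparison in which a relative difference $\gamma<L-1$ in one of them is offset by a relative difference of at most $\gamma/L$ in the other. The constant $1/L$ is best possible.

Several earlier studies are relevant. The closest impossibility result in DEA is that of~\cite{RS}. It takes the technology as given, and the frontier assumption escapes it, as Lemma~\ref{lem:score} shows. Our results apply even when the analyst chooses the enlargement of the technology. Podinovski and Bouzdine-Chameeva~\cite{PB} studied a different side effect of trade-offs, namely free or unlimited production. Rank reversal under particular normalizations has been familiar in multicriteria analysis since Belton and Gear~\cite{BG}. The axiom (EM) is Chernoff's condition~\cite{Che} for the set of efficient DMUs. The axiom (NR) is a relative of Nash's independence of irrelevant alternatives~\cite{Nash}, and our contrast between outputs and inputs parallels the contrast between Nash's solution and Roth's impossibility result for the ideal point~\cite{Roth}. Our constructions use known devices: assurance regions~\cite{Tho}, restrictions on virtual weights~\cite{WB}, weighted Nash solutions~\cite{Kal}, and geometric means~\cite{EW}.

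Section~\ref{sec:pre} gives the notation and the axioms. Section~\ref{sec:own} treats (OM), and Section~\ref{sec:others} treats (NR) and (EM). Section~\ref{sec:convex} extends the classification to arbitrary convex technologies. Section~\ref{sec:example} revisits the Olympic data, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

Let $m,s\ge1$ and $d:=m+s$. We write $z=(x,y)\in\R^m\times\R^s$ for an input--output vector, $e_k$ for the $k$th unit vector, and $\one$ for the all-ones vector. For a multiplier vector $w=(v,u)$, let $\val{w}{z}:=uy-vx$. A vector $z'$ \emph{dominates} $z$ if $x'\le x$, $y'\ge y$ and $z'\ne z$.

A \emph{data set} is a list $Z=(z_1,\dots,z_n)$ of any length $n\ge2$, and $z_{kj}$ is variable $k$ of DMU$_j$. Let $\cZ_{++}$ be the class of positive data sets. Let $\cZ_+$ be the class of non-negative data sets in which $x_j\neq0$ and $y_j\ne0$ for all $j$, and each variable is positive for at least two DMUs.

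Trade-off directions $r_1,\dots,r_K\in\R^d$ define the polyhedron
\begin{equation}\label{eq:P}
P:=\conv\{z_1,\dots,z_n\}+\cone\{r_1,\dots,r_K\}+\bigl(\R^m_+\times(-\R^s_+)\bigr).
\end{equation}
The PPS of~\cite{HS} is $T:=\{(x,y)\in P\mid x\ge0,\ y\ge0,\ y\ne0\}$. The strongly efficient frontier $\partial^s(P)$ consists of the points of $P$ that no point of $P$ dominates. The weakly efficient frontier $\partial^w(P)$ consists of those that no point of $P$ strictly improves in all coordinates. The \emph{frontier assumption} is
\begin{equation}\label{eq:FA}
\partial^s(P)=\partial^w(P)\ne\emptyset.
\end{equation}
We call DMU$_j$ \emph{efficient} if $z_j\in\partial^s(P)$. This agrees with efficiency in $T$ if $z_j$ is positive, by convexity, and also if \eqref{eq:FA} holds, by \cite[Lemma~2.2]{HS}.

Define the multiplier set and the gap by
\[
W:=\Bigl\{w\ge0\Bigm|\sum_k w_k=1,\ \val{w}{r_t}\le0\ (t=1,\dots,K)\Bigr\},\qquad
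g_w(z):=\max_j\val{w}{z_j}-\val{w}{z}.
\]
Choosing trade-offs is thus the same as imposing finitely many homogeneous linear inequalities on $w$. The next lemma collects standard facts.

\begin{lemma}\label{lem:W}
\begin{enumerate}
\item $P=\{z\mid g_w(z)\ge0\text{ for all }w\in W\}$.
\item A point $z\in P$ lies in $\partial^s(P)$ if and only if $g_w(z)=0$ for some positive $w\in W$. In particular, if $\partial^s(P)\ne\emptyset$, then some DMU is efficient.
\item Condition \eqref{eq:FA} holds if and only if $W$ is nonempty and all its members are positive.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero function $\val{w}{\cdot}$ is bounded above on $P$ exactly when a positive multiple of $w$ lies in $W$. Its maximum is then attained at a DMU. This proves (a). By LP duality for the problem of maximizing the sum of slacks, a point of a polyhedron is undominated exactly when it maximizes $\val{w}{\cdot}$ for some $w>0$. This proves (b).

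For (c), let $W$ be nonempty with only positive members. If $g_w(z)>0$ for all $w\in W$, then $z$ is interior to $P$, by (a) and the compactness of $W$. Hence (b) gives \eqref{eq:FA}. Conversely, \eqref{eq:FA} and (b) give $W\ne\emptyset$. Suppose that $w\in W$ has $w_k=0$. Take a maximizer of $\val{w}{\cdot}$ on $P$ and worsen its $k$th coordinate. The new point is dominated but is still a maximizer, so it lies in $\partial^w(P)\setminus\partial^s(P)$.
\end{proof}

The max RGM $\hat F(z;P)$ of $z\in T$ is the maximum of $\frac1d(\sum_i\theta_i+\sum_r1/\phi_r)$ over all $\theta_i\in[0,1]$ and $\phi_r\ge1$ such that $((\theta_ix_i)_i,(\phi_ry_r)_r)\in\partial^s(T)$. We use the rescaling $\tilde F:=d\hat F-(d-1)$ suggested in \cite[Section~7]{HS}. Under \eqref{eq:FA}, Hori and Sekitani \cite[Theorems~4.2 and~4.3]{HS} proved indication and the following two facts.
\begin{itemize}
\item Strong monotonicity, (SM): if $z,z'\in T$ and $z'$ dominates $z$, then $\tilde F(z';P)>\tilde F(z;P)$.
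\item $\tilde F(z;P)=\max\{\theta^*,1/\phi^*\}$. Here $\theta^*$ is the maximum, over the positive inputs, of the smallest factor by which that input alone can be multiplied within $T$. Likewise, $\phi^*$ is the minimum, over the positive outputs, of the largest such factor.
\end{itemize}

\begin{lemma}\label{lem:score}
Assume \eqref{eq:FA}, and let $z\in T$ with $x\ne0$. Put $A_w:=\max_iv_ix_i$ and $B_w:=\max_ru_ry_r$. Then
\begin{equation}\label{eq:score}
\tilde F(z;P)=\max_{w\in W}\ \max\left\{1-\frac{g_w(z)}{A_w},\ \frac{B_w}{B_w+g_w(z)}\right\}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:W}, an input $x_i>0$ can be multiplied by $\theta\ge0$ exactly when $\theta\ge1-g_w(z)/(v_ix_i)$ for all $w\in W$. An output $y_r>0$ can be multiplied by $\phi\ge1$ exactly when $\phi\le1+g_w(z)/(u_ry_r)$ for all $w\in W$. Substitute these bounds into $\max\{\theta^*,1/\phi^*\}$. The constraint $\theta\ge0$ has no effect because $1/\phi^*>0$.
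\end{proof}

The expression maximized in \eqref{eq:score} is continuous in $(w,z,Z)$ and decreasing in the gap. It is unchanged when $w$ is multiplied by a positive number, so we may normalize $w$ as convenient.

A \emph{procedure} on a class $\cZ$ assigns to each $Z\in\cZ$ finitely many trade-off directions and scores $S_1(Z),\dots,S_n(Z)\in[0,1]$. We require that the resulting polyhedron $P(Z)$ have an efficient DMU, and that $S_j(Z)=1$ if and only if DMU$_j$ is efficient. It is a \emph{max RGM procedure} if \eqref{eq:FA} always holds and $S_j(Z)=\tilde F(z_j;P(Z))$. In the following axioms, all data sets belong to $\cZ$.

\begin{description}
\item[Unit invariance (U):] Multiplying a variable of all DMUs by the same positive number changes no score.
\item[Continuity (C):] For each $n$, the scores are continuous functions of $Z$.
\item[Own monotonicity (OM):] If $Z'$ arises from $Z$ by replacing $z_j$ with a vector that dominates it, then $S_j(Z')>S_j(Z)$ or $S_j(Z')=1$.
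\item[No reversal (NR):] Suppose that $Z$ and $Z'$ have the same length and differ only in DMUs that are inefficient in both. If DMU$_k$ and DMU$_l$ are unchanged and $S_k(Z)>S_l(Z)$, then $S_k(Z')\ge S_l(Z')$.
\item[Entry monotonicity (EM):] If $Z$ arises from $Z'$ by deleting DMUs, then every DMU that is inefficient in $Z$ is inefficient in $Z'$.
\end{description}

Since a procedure sees only $Z$, axiom (U) expresses that no prices or exchange rates are supplied from outside. Under (C), the data sets in which DMU$_j$ is efficient form a closed set. We assume no symmetry among DMUs or variables, and no continuity of the trade-off directions.

\section{Trade-offs and a DMU's Own Improvement}\label{sec:own}

In this section, we first examine \emph{difference trade-offs}, that is, directions of the form $z_k-z_l$. The construction in~\cite{HS} selects the pairs $(k,l)$ by means of a reference set of top DMUs. The next theorem covers every possible selection, and the selection may change when the data change.

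\begin{theorem}\label{thm:diff}
Let $d\ge3$ and $\epsilon>0$. There are $Z,Z'\in\cZ_{++}$ with $d+1$ DMUs, where $Z'$ arises from $Z$ by strictly improving every variable of one DMU, such that the following hold.
\begin{enumerate}
\item For each of $Z$ and $Z'$, difference trade-offs generate exactly one polyhedron satisfying \eqref{eq:FA}.
\item In these polyhedra, the DMU is efficient before the improvement. After it, the DMU is inefficient and has $\tilde F<\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N>4$. We describe each DMU by a vector $\xi\in\R^d$. Variable $1$ is the input $1+3/N-\xi_1$. For $k\ge2$, variable $k$ equals $6-\xi_k$ if it is an input and $6+\xi_k$ if it is an output. Then $\val{w}{z}$ equals $w\xi$ up to a term common to all DMUs. Let $Z$ consist of
\[
c=\one,\qquad a=(1+2/N,-1,\dots,-1),\qquad b_k=e_k-e_3\quad(k=3,\dots,d),\qquad p=(-1,4,1,\dots,1).
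\]
In $Z'$, replace $p$ with $p'=(-4/N,5,3,\dots,3)>p$. All inputs and outputs are positive.

Suppose that difference trade-offs give \eqref{eq:FA}, and let $w$ be a vertex of $W$. By Lemma~\ref{lem:W}(c), $w$ is positive. Hence $d-1$ linearly independent difference constraints are active at $w$. The corresponding pairs form a forest with $d-1$ edges on $d+1$ DMUs, which has two components. Therefore $w\xi$ takes at most two values on the DMUs.

Since $c$ dominates every $b_k$, the high value is $wc$, and all $b_k$ have the low value $wb_3=0$. Thus $w_3=\dots=w_d$. Normalize $w$ by $w_2+\dots+w_d=1$, and put $t:=w_1>0$ and $\sigma:=w_2\in(0,1)$. Then
\[
wc=t+1,\qquad wa=t(1+2/N)-1,\qquad wp=1+3\sigma-t,\qquad wp'=3+2\sigma-4t/N.
\]
Either $a$ has the high value and $t=N$, or $a$ has the low value and $t=N/(N+2)$.

Consider $Z$. If $t=N$, then $wp<0$, which is a third value. So $t=N/(N+2)$. Then $wp>0$, so $p$ has the high value and $\sigma=2t/3$.

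Consider $Z'$. If $t=N/(N+2)$, then $wp'>2>wc$, which is a third value. So $t=N$. Then $wp'=2\sigma-1<wc$, so $p'$ has the low value and $\sigma=1/2$.

In each case $W$ has only one possible vertex, and this determines $P$ by Lemma~\ref{lem:W}(a). To see that it is attained, take all differences of DMUs that have equal values under this $w$. The vector $e_1$ violates the resulting equation for $a$. Every other non-negative solution can be normalized as above, and the equations then determine it. Hence $W$ consists of this one positive vector, and (a) follows.

In $Z$, the DMU $p$ has the high value and is efficient. In $Z'$, the DMU $p'$ has gap $N+1$, with $A_w=N+7$ and $B_w\le11/2$. By \eqref{eq:score}, its score is $6/(N+7)$, which is less than $\epsilon$ for large $N$.
\end{proof}

The extended facet approach~\cite{OP} is the other general route to \eqref{eq:FA} mentioned in~\cite{HS}. It keeps only those facet inequalities of the conventional PPS that have positive normals, and it also violates (OM). For $d=3$, use coordinates $\xi$ in which larger is better, translated into positive data, and take
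\[
a_1=(0,0,0),\quad a_2=(-1,1,0),\quad a_3=(-1,0,1),\quad c=(1,-4,-4),\quad p=(1,-5,-3).
\]
The DMUs $a_1,c,p$ span a facet with normal $(8,1,1)$, so $p$ is efficient. Now improve $p$ to $p'=(2,-3,-2)$, which dominates $c$. If $w>0$ and $wp'\ge wa_1=0$, then $wa_2,wa_3<0$. So $p'$ lies on no facet with a positive normal. The facet through $a_1,a_2,a_3$ with normal $(1,1,1)$ remains, and $p'$ is inefficient.

These failures can be avoided by leaving both constructions. It suffices to impose an assurance region on the shares of the DMUs in the totals.

\begin{theorem}\label{thm:share}
Let $0<\kappa\le1$ and $t_k:=\sum_jz_{kj}$. For all $m$ and $s$, the restrictions
\[
w_kt_k\ge\kappa\,w_lt_l\qquad(k,l=1,\dots,d)
\]
define a max RGM procedure on $\cZ_+$ that satisfies {\rm(U)}, {\rm(C)} and {\rm(OM)}.
\end{theorem}

\begin{proof}
Formula \eqref{eq:score} is unchanged if we replace the data with the shares $\bar z_{kj}:=z_{kj}/t_k$ and replace $w_k$ with $w_kt_k$. In these units, the multiplier set is a fixed nonempty polytope of positive vectors. This gives \eqref{eq:FA}, (U) and (C).

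Let DMU$_j$ improve. Every variable is positive for some other DMU, so the new share vector $\bar z_j'$ dominates $\bar z_j$. No share of any other DMU improves. If DMU$_j$ is efficient after the change, there is nothing to prove. Otherwise, for each $w$, the new maximum of $\val{w}{\cdot}$ is attained at another DMU, and so it does not exceed the old maximum. Hence the old and new polyhedra in share units satisfy $\bar P'\subseteq\bar P$, and no gap function increases. By \eqref{eq:score} and (SM),
\[
\tilde F(\bar z'_j;\bar P')\ge\tilde F(\bar z_j';\bar P)>\tilde F(\bar z_j;\bar P).\qedhere
\]
\end{proof}

\section{Rank Reversal and the Entry of Competitors}\label{sec:others}

In this section, we determine when (NR) and (EM) can be achieved. The lower bounds use \emph{planar} data sets, in which all variables equal $1$ except for two inputs or two outputs. We write a DMU of such a data set as the pair of these two values.

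\begin{theorem}\label{thm:NR}
\begin{enumerate}
\item If $m\ge2$, no procedure on $\cZ_{++}$ satisfies {\rm(U)}, {\rm(C)} and {\rm(NR)}. This remains true if the number of DMUs is fixed at any $n\ge4$.
\item If $m=1$, then for every $s$ there is a max RGM procedure on $\cZ_+$ that satisfies {\rm(U)}, {\rm(C)}, {\rm(OM)} and {\rm(NR)}. Its PPS allows no free lunch, that is, it contains no vector with $x=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (a):}
Suppose that such a procedure exists, and consider planar data sets in inputs $1$ and $2$. The ratios $\tau=v_1/v_2$ of the positive members of $W$ form a nonempty interval $J(Z)$. By Lemma~\ref{lem:W}(b), a DMU is efficient exactly when it minimizes the cost $\tau x_1+x_2$ among the DMUs for some $\tau\in J(Z)$.

Let $p=(1,1)$. In the data set $(p,(2,2),(2,1),p,\dots,p)$ we have $S_3<1=S_4$. By (C), there is $\eta\in(0,1)$ such that $S_3<S_4$ in
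\[
\bar Z:=\bigl(p,\ (2,2),\ (2,1-\eta),\ (1+\eta)p,\dots,(1+\eta)p\bigr).
\]
Fix any $L>1+1/\eta$. For $t\in[1/L,1]$, let $Z(t)$ be $\bar Z$ with DMU$_2$ moved to $(L,t)$. The point $p$ dominates DMU$_2$ in $\bar Z$ and in $Z(1)$, and it always dominates DMU$_4,\dots,$DMU$_n$. Applying (NR) to $\bar Z$ and $Z(t)$, we obtain
\begin{equation}\label{eq:only}
S_2(Z(t))<1\quad\Longrightarrow\quad S_3(Z(t))\le S_4(Z(t))<1\ \text{ and }\ S_1(Z(t))=1.
\end{equation}
The last equality holds because some DMU is efficient.

We claim that DMU$_2$ is inefficient for all $t$. Otherwise, by (C), there is a largest $t^*$ at which it is efficient, and $t^*<1$. Let $t$ decrease to $t^*$ in \eqref{eq:only}. In $Z(t^*)$ we get $S_1=1$ and $S_3\le S_4$, and $S_4<1$ by dominance. Thus DMU$_1$ and DMU$_2$ are efficient and DMU$_3$ is not.

Let $\tau_1,\tau_2\in J(Z(t^*))$ be ratios at which DMU$_1$ and DMU$_2$, respectively, have the least cost. Comparing DMU$_1$ with DMU$_3$ gives $\tau_1\ge\eta$. Comparing DMU$_2$ with DMU$_1$ gives $\tau_2\le(1-t^*)/(L-1)<\eta$. Hence $\eta\in J(Z(t^*))$. At $\tau=\eta$, both DMU$_1$ and DMU$_3$ have cost $1+\eta$, and every other DMU has a larger cost. So DMU$_3$ is efficient. This contradiction proves the claim.

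Taking $t=1/L$, we have shown the following for all large $L$: there is a data set beginning with $(1,1),(L,1/L)$ in which only DMU$_1$ is efficient.

Now repeat the argument with the two inputs interchanged and with the roles of DMU$_1$ and DMU$_2$ interchanged. For all large $L$, there is a data set beginning with $(1/L,L),(1,1)$ in which only DMU$_2$ is efficient. Multiply its first input by $L$ and its second input by $1/L$. It now begins with $(1,1),(L,1/L)$, and by (U) its scores are unchanged.

For a common large $L$, the two data sets differ only in DMUs that are inefficient in both. We have $S_1>S_2$ in the first and $S_1<S_2$ in the second, contrary to (NR).

\medskip
\textbf{Proof of (b):}
Fix a nonempty finite set $\mathcal A$ of positive vectors $\alpha\in\R^s$ with $\sum_r\alpha_r=1$. The polytope $Q(Z):=\conv\{y_j/x_j\mid j=1,\dots,n\}$ contains a positive vector. Hence $\prod_rq_r^{\alpha_r}$ has a unique maximizer $q^\alpha$ on $Q(Z)$, and $q^\alpha>0$. Put $u^\alpha_r:=\alpha_r/q^\alpha_r$. The first-order condition, which is necessary and sufficient for a positive point of $Q(Z)$ to be the maximizer, reads
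\begin{equation}\label{eq:nash}
u^\alpha y_j\le x_j\qquad(j=1,\dots,n).
\end{equation}
Let $W$ be the normalized cone generated by the vectors $(1,u^\alpha)$, $\alpha\in\mathcal A$. This cone is polyhedral, so it is given by finitely many trade-offs. Lemma~\ref{lem:W}(c) gives \eqref{eq:FA}.

Since $u^\alpha q^\alpha=1$, the point $q^\alpha$ is a convex combination of ratios $y_j/x_j$ of DMUs for which \eqref{eq:nash} is tight. These DMUs are efficient. Moreover, $u^\alpha y\le x$ holds on $P$, which excludes free lunch. A change of units rescales all vectors $(1,u^\alpha)$ inversely, up to a common factor, so (U) holds. The unique maximizer $q^\alpha$ is continuous in $Z$. Writing \eqref{eq:score} as a maximum over the coefficients of a convex combination of the $(1,u^\alpha)$ then gives (C).

Let $Z$ and $Z'$ be as in (NR). The efficient DMUs of either data set belong to both. Hence $q^\alpha(Z)\in Q(Z')$ and $q^\alpha(Z')\in Q(Z)$, so the maximizers coincide, and so do the multiplier sets. For $w\in W$, the value $\max_j\val{w}{z_j}$ is attained at an efficient DMU, so it is the same for both data sets. Thus $P(Z)=P(Z')$, and the unchanged DMUs keep their scores.

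Finally, let $Z$ and $Z'$ be as in (OM), with DMU$_j$ inefficient in $Z'$. Then $q^\alpha(Z')\in Q(Z)$, and the inequalities \eqref{eq:nash} for $Z'$ also hold for the DMUs of $Z$. So the maximizers and the multiplier sets again coincide. Each maximum of $\val{w}{\cdot}$ over $Z'$ is attained at a DMU other than DMU$_j$, and hence equals the maximum over $Z$. Therefore $P(Z)=P(Z')$, and (SM) gives $S_j(Z')>S_j(Z)$.
\end{proof}

We next turn to (EM). For $L>1$, let $\cZ_L$ be the class of positive data sets in which the largest value of each variable is at most $L$ times the smallest. When $k\ne l$ are both inputs or both outputs, define the two-DMU data set
\[
Z_{kl}(\gamma,\delta):=(\one,\ \one+\gamma e_k-\delta e_l).
\]
For $\gamma>0$ and $\delta=0$, one of its DMUs dominates the other. Trade-offs add discrimination by keeping that DMU inefficient for a range of $\delta>0$. The next theorem determines how long this range can be.

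\begin{theorem}\label{thm:sharp}
Let $d\ge3$ and $L>1$.
\begin{enumerate}
\item Suppose that a procedure on $\cZ_L$ satisfies {\rm(U)}, {\rm(C)} and {\rm(EM)}. Let $k\ne l$ be two inputs or two outputs, and let $0<\gamma<L-1$. Then, for some $\delta\in[0,\gamma/L]$, both DMUs are efficient in $Z_{kl}(\gamma,\delta)$ or both are efficient in $Z_{lk}(\gamma,\delta)$.
\item There is a max RGM procedure on $\cZ_L$ satisfying {\rm(U)}, {\rm(C)} and {\rm(EM)} under which $Z_{kl}(\gamma,\delta)$ has an inefficient DMU for all such $k,l,\gamma$ and all $\delta\in[0,\gamma/L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (a):}
Consider planar data sets in the variables $k$ and $l$. Let $p=(1,1)$ and $\lambda:=\gamma/(L-1)\in(0,1)$. Let $\Gamma$ be the polygonal path from $(L,1)$ through $(L,1/L)$ to $(1,1/L)$. For $q\in\Gamma$, put
\[
Z(q):=\bigl(p,\ q,\ p+\lambda(q-p),\ q+\lambda(p-q)\bigr)\in\cZ_L.
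\]
All four DMUs lie on the segment $[p,q]$, so $p$ or $q$ is efficient by Lemma~\ref{lem:W}(b). By (C), the part of $\Gamma$ where $p$ is efficient is closed, and so is the part where $q$ is efficient. Both parts are nonempty, because $p$ dominates $q$ at one end of $\Gamma$ and $q$ dominates $p$ at the other. Since $\Gamma$ is connected, there is $q\in\Gamma$ for which both are efficient.

For this $q$, there are positive $w',w''\in W$ with $\val{w'}{p-q}\ge0\ge\val{w''}{p-q}$. Some convex combination of $w'$ and $w''$ is constant on $[p,q]$. Hence all four DMUs are efficient. By (EM), any two of them remain efficient when the other two are deleted.

If $q=(L,t)$ with $1/L\le t\le1$, keep DMU$_1$ and DMU$_3$. They form $Z_{kl}(\gamma,\delta)$ with $\delta=\lambda(1-t)$. If $q=(t,1/L)$ with $1\le t\le L$, keep DMU$_2$ and DMU$_4$, and use (U) to rescale $q$ to $(1,1)$. They form $Z_{lk}(\gamma,\delta)$ with $\delta=\lambda(1-1/t)$. In both cases $0\le\delta\le\lambda(1-1/L)=\gamma/L$.

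\medskip
\textbf{Proof of (b):}
Impose the following restrictions on the virtual weights of every DMU:
\begin{equation}\label{eq:virtual}
w_lz_{lj}\le L\,w_kz_{kj}\qquad(k,l=1,\dots,d;\ j=1,\dots,n).
\end{equation}
They are satisfied by $w_k=1/\max_jz_{kj}$, and every nonzero non-negative solution is positive. So \eqref{eq:FA} holds, and (U) follows from \eqref{eq:score}.

With the normalization $w_1=1$, system \eqref{eq:virtual} is linear in $\log w$. It has a fixed coefficient matrix, a right-hand side that is continuous in $Z$, and a nonempty compact solution set. By Hoffman's theorem~\cite{Hof}, the solution set of a feasible linear system with a fixed matrix is Lipschitz continuous in the right-hand side, in the Hausdorff metric. Hence \eqref{eq:score} gives (C).

Adding DMUs can only shrink $W$ and increase the gaps, which gives (EM). Finally, in $Z_{kl}(\gamma,\delta)$, restriction \eqref{eq:virtual} for the first DMU gives $w_l\le Lw_k$. If $\delta<\gamma/L$, then $\gamma w_k>\delta w_l$ for all $w\in W$. So the same DMU has a positive gap for all $w\in W$, and it is inefficient.
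\end{proof}

Letting the spread grow leaves only the single-input, single-output case.

\begin{theorem}\label{thm:EM}
A procedure on $\cZ_{++}$ satisfying {\rm(U)}, {\rm(C)} and {\rm(EM)} exists if and only if $m=s=1$. In that case, there is a max RGM procedure satisfying all five axioms.
\end{theorem}

\begin{proof}
If $d\ge3$, there are two inputs or two outputs $k\neq l$. Apply Theorem~\ref{thm:sharp}(a) with $\gamma=1$, and let $L\to\infty$. After interchanging $k$ and $l$ if necessary, both DMUs are efficient in $Z_{kl}(1,\delta)$ along a sequence $\delta\to0$. By (C), both are efficient in $Z_{kl}(1,0)$. This is impossible because one dominates the other.

If $m=s=1$, the procedure of Theorem~\ref{thm:NR}(b) has $P=\{(x,y)\mid y\le\rho x\}$ with $\rho=\max_jy_j/x_j$. Formula \eqref{eq:score} gives $S_j=y_j/(\rho x_j)$, which cannot increase when DMUs are added.
\end{proof}

None of the three axioms can be dropped from Theorem~\ref{thm:NR}(a) or from the impossibility in Theorem~\ref{thm:EM}. Theorem~\ref{thm:share} satisfies (U) and (C). Fixed trade-offs with \eqref{eq:FA} satisfy (C), (NR) and (EM), by \eqref{eq:score}. Using no trade-offs, with the score zero for every inefficient DMU, satisfies (U), (NR) and (EM).

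\section{Convex Technologies and Zero Data}\label{sec:convex}

The lower bounds in Section~\ref{sec:others} use the form \eqref{eq:P} through the convexity of $W$. In this section, we drop that form. A \emph{generalized procedure} may choose as $P(Z)$ any convex set containing the DMUs. As before, some DMU must be undominated in $P(Z)$, and exactly these efficient DMUs must have the score one. This covers, for instance, constant returns to scale with trade-offs. The extra freedom changes the classification only if zeros are excluded from the data.

\begin{theorem}\label{thm:convex}
Consider generalized procedures that satisfy {\rm(U)} and {\rm(C)}.
\begin{enumerate}
\item On $\cZ_+$, axiom {\rm(NR)} can be satisfied if and only if $m=1$, and {\rm(EM)} can be satisfied if and only if $m=s=1$.
\item On $\cZ_{++}$, axioms {\rm(OM)} and {\rm(NR)} can be satisfied together for all $m$ and $s$, and {\rm(EM)} can be satisfied if and only if $s=1$.
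\end{enumerate}
\end{theorem}

\begin{proof}
The existence statements in (a) follow from Theorems~\ref{thm:NR}(b) and~\ref{thm:EM}, since $\cZ_+=\cZ_{++}$ when $m=s=1$. Four statements remain.

\medskip
\textbf{(EM) fails on $\cZ_{++}$, and hence on $\cZ_+$, if $s\ge2$:}
Use planar data sets in two outputs. By dominance and (C), there is $\eta\in(0,1)$ such that the second DMU is inefficient both in $((1,1),(1+\eta,1/2))$ and in $((1,1),(1/2,1+\eta))$. By (U) and (EM), DMU$_2$ and DMU$_4$ are inefficient in
\[
\bigl((1,\eta),\ (1+\eta,\eta/2),\ (\eta,1),\ (\eta/2,1+\eta)\bigr).
\]
The segment joining them contains $(1,3\eta/2)$ and $(3\eta/2,1)$, which dominate DMU$_1$ and DMU$_3$. So no DMU is efficient, a contradiction.

\medskip
\textbf{(NR) fails on $\cZ_+$ if $m\ge2$:}
Use planar data sets in two inputs, and put
\[
Z(\eta,t,h):=\bigl((1,0),\ (1+\eta,0),\ (1,t),\ (2,h),\ (2,h)\bigr).
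\]
In $Z(0,1,1)$ we have $S_2=1>S_3$. By (C), $S_2>S_3$ in $Z(\eta,1,1)$ for some $\eta>0$. In $Z(\eta,0,1)$ we have $S_3=1>S_2$. By (C), $S_3>S_2$ in $Z(\eta,t,1)$ for some $t>0$, and by (U) the same holds in $Z(\eta,1,1/t)$. This last data set differs from $Z(\eta,1,1)$ only in two dominated DMUs, contrary to (NR).

\medskip
\textbf{(EM) fails on $\cZ_+$ if $m\ge2$:}
Again use two inputs. The DMU $(3,0)$ is dominated in $((2,0),(3,0),(4,1),(4,1))$. By (C), it stays inefficient when the first DMU is moved to $(2,2/h)$ for large $h$. By (U), it is inefficient in $((2,2),(3,0),(4,h),(4,h))$. In the same way, $(0,3)$ is inefficient in $((2,2),(0,3),(h,4),(h,4))$ for large $h$. By (EM), both are inefficient in
\[
\bigl((2,2),\ (3,0),\ (0,3),\ (4,h),\ (4,h),\ (h,4),\ (h,4)\bigr).
\]
For $h\ge2$, their midpoint $(3/2,3/2)$ dominates all the other DMUs. So no DMU is efficient, a contradiction.

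\medskip
\textbf{Existence on $\cZ_{++}$:}
Let $G(x):=(x_1\cdots x_m)^{1/m}$. Apply the construction in Theorem~\ref{thm:NR}(b), with a single vector $\alpha$, to the one-input data $(G(x_j),y_j)$, and let $u:=u^\alpha$. Define
\[
f(x):=\min_j\frac{G(x_j)}{m}\sum_{i=1}^m\frac{x_i}{x_{ij}},\qquad
P(Z):=\{(x,y)\mid uy\le f(x)\},\qquad S_j(Z):=\frac{uy_j}{G(x_j)}.
\]
The set $P(Z)$ is a polyhedral cone with positive facet normals. The inequality of arithmetic and geometric means gives $f(x_j)=G(x_j)$. By \eqref{eq:nash}, $P(Z)$ contains the DMUs. Moreover, DMU$_j$ is efficient exactly when $S_j=1$, that is, exactly when it is efficient in the one-input data.

A change of input units multiplies all $G(x_j)$ by one constant, so (U) holds. The vector $u$ is continuous in $Z$, so (C) holds. The proof of Theorem~\ref{thm:NR}(b) shows that $u$ is unchanged in the situation of (NR), and also in that of (OM) when the improved DMU is inefficient. Since $G$ is strictly increasing, both axioms follow. If $s=1$, then $1/u=\max_jy_j/G(x_j)$, and (EM) holds as well.
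\end{proof}

\section{An Illustrative Example}\label{sec:example}

We return to the 90 nations in \cite[Section~6, Tables~1--3]{HS}. The inputs are GDP per capita, population and team size, and the outputs are the numbers of gold, silver and bronze medals. The reference set is $\mathcal B=\{1,3,4,5,6,7,8,11,13,14\}$, and the trade-off directions are
\begin{equation}\label{eq:paris}
z_p-z_q\quad(p\notin\mathcal B,\ q\in\mathcal B),\qquad
z_q-z_7\quad(q\in\mathcal B\setminus\{7\}),\qquad
r_0=(0,0,0;\,0,-1,1).
\end{equation}
We use two numerical results reported there. First, Georgia (DMU$_{24}$) has $\hat F=0.901$ to three decimals \cite[Table~1]{HS}. Second, all members of $W$ are positive and satisfy $u_1\ge0.577$, $u_2\ge0.145$ and $u_3\ge0.102$ \cite[Table~4]{HS}. Since the multipliers sum to one, it follows that
\begin{equation}\label{eq:ratio}
0.135\,u_1\le u_r\le0.56\,u_1\qquad(r=2,3;\ w\in W).
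\end{equation}
The remaining calculations can be checked by hand.

\begin{table}[ht]
\centering
\caption{Data from~\cite{HS}, with values at $w^0=(0.000115,\,0.000106,\,0.0165;\ 1,\,0.3,\,0.3)$}\label{tab:paris}
\smallskip
\begin{tabular}{rlrrrrrrr}\hline\hline
No.&DMU&$x_1$&$x_2$&$x_3$&$y_1$&$y_2$&$y_3$&$\val{w^0}{z_j}$\\\hline
1&USA&81632&334915&619&40&44&42&10.698\\
3&Japan&33806&123400&431&20&12&13&3.420\\
4&Australia&65434&26704&475&18&19&16&10.307\\
5&France&46001&68413&600&16&26&22&7.958\\
6&Netherlands&62719&17564&289&15&7&12&6.857\\
7&Great Britain&49099&67510&342&14&22&29&10.855\\
8&Korea&33192&51784&147&13&9&10&6.968\\
11&New Zealand&47537&5228.1&208&10&7&3&3.547\\
13&Uzbekistan&2523&36296&88&8&2&3&3.910\\
14&Hungary&22147&9635&177&6&7&6&3.411\\\hline
9&Italy&38326&58862&397&12&13&15&3.203\\
24&Georgia&8173&3727&28&3&3&1&2.403\\\hline\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:georgia}
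Take the two reported results above as given. Give Georgia one more medal of any color, keep all other data and the set $\mathcal B$, and recompute the directions \eqref{eq:paris}. Then \eqref{eq:FA} still holds. Georgia's score $\hat F$ falls from $0.901$ to less than $0.897$ for a gold medal, and to less than $0.899$ for a silver or bronze medal.
\end{theorem}

\begin{proof}
Let the medal be output $r$, let $e\in\R^6$ be its unit vector, and put $z'_{24}:=z_{24}+e$. Denote the new polyhedron and multiplier set by $P'$ and $W'$. The constraints involving Georgia become stronger, so $W'\subseteq W$.

Consider $w^0$ in Table~\ref{tab:paris}. Substitution shows that every nation not listed there has a value below $1$. Also $\val{w^0}{z'_{24}}<3.404$, which is below the value of every nation in $\mathcal B$. Hence a multiple of $w^0$ lies in $W'$, and Lemma~\ref{lem:W}(c) gives \eqref{eq:FA}.

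Next, the original polyhedron contains
\begin{align*}
\zeta&:=z_7+2.44(z_{24}-z_{14})+0.75(z_{24}-z_{11})+1.334(z_4-z_7)+0.023(z_1-z_7)+2.744\,r_0\\
&\phantom{:}=(8018.589,\ 3683.766,\ 27.233;\ 7.364,\ 3,\ 1.001).
\end{align*}
This point dominates $z_{24}$ and has $4.364$ more gold medals. Georgia enters the combination with total coefficient $3.19$, so the same combination gives $\zeta+3.19e\in P'$. For every $w\in W'$, therefore,
\[
g_w(z_{24}')\ge\val{w}{\zeta+3.19e-z_{24}-e}\ge4.364\,u_1+2.19\,u_r.
\]
By \eqref{eq:ratio}, the gap is at least $6.554u_1$ if $r=1$, and at least $4.65u_1$ in all cases.

We now bound the two terms in \eqref{eq:score}. The constraint $\val{w}{z_{24}-z_{14}}\le0$ reads
\[
13974v_1+5908v_2+149v_3\le3u_1+4u_2+5u_3.
\]
Since $x_{24}\le\frac23(13974,5908,149)$, inequality \eqref{eq:ratio} gives $A_w\le5.36u_1$. So the input term is below $0.14$. If $r=1$, then $B_w=4u_1$, and the output term is at most $4/10.554<0.380$. If $r=2$ or $r=3$, then $B_w=3u_1$, and the output term is at most $3/7.65<0.393$. The claims follow from $\hat F=(5+\tilde F)/6$.
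\end{proof}

This result is consistent with the strong monotonicity theorem of~\cite{HS}, which holds the PPS fixed. Georgia is inefficient, but its data help to generate its own benchmark. Each additional medal raises the point $\zeta$ by $3.19$ medals.

\section{Conclusions}\label{sec:concl}

We studied how far the monotonicity of the max RGM extends from a fixed PPS to the data that determine the PPS. With three or more variables, no selection of difference trade-offs that achieves the frontier assumption guarantees that an improvement is rewarded. Restrictions stated in shares give this guarantee in every dimension, and they keep both the LP computation and the treatment of zeros.

The other two properties have exact limits. Under variable returns, a continuous and unit-invariant procedure on all positive data sets can avoid rank reversal by inefficient DMUs only with one input. It can keep inefficient DMUs inefficient under entry only with one input and one output. When zeros are admitted, no other convex technology does better. In the remaining dimensions, an analyst who needs these properties together with indication and continuity must use information from outside the data or restrict the class of data sets.

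Theorem~\ref{thm:sharp} gives the exact price of entry monotonicity on data of bounded spread. We have not determined the corresponding price of excluding rank reversal, and we leave it for future work.

\end{document}
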